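# Divergence Correction by Direct Substitution

Claude

*Autonomous unpublished manuscript*

## Abstract

In maximum entropy reinforcement learning, the optimal action-value for a mixture of rewards equals the mixture of the optimal action-values minus a correction that depends on the rewards only through the base policies. This is the Divergence Correction theorem of Hunt et al. (2019). Its original proof couples two iterations by induction and then invokes the convergence theorem for soft Q iteration. Here we give a proof that needs neither step. We treat the transfer task as a third task with weight $-1$, so that the rewards cancel. One substitution then identifies the correction and shows that it is the only bounded fixed point of its recursion. The argument covers general state spaces, discrete or continuous actions, and any number of policies.

## 1 Introduction

An agent that has solved several tasks should be able to reuse its solutions when their rewards are mixed. In the maximum entropy (max-ent) framework, a natural attempt is to mix the action-values with the same weights as the rewards. This overestimates the return when the base policies disagree, and the question is by how much.

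Haarnoja et al. (2018) bounded the excess using Rényi divergences between the policies. Hunt et al. (2019) determined it exactly, as the fixed point of a reward-free recursion called Divergence Correction (DC). They run soft Q iteration on the transfer task alongside the DC recursion, show by induction that the two sequences have a constant sum, and take the limit using the convergence theorem for soft Q iteration.

That proof is already fairly short, but it reaches the optimal transfer policy through an algorithm. We use this policy from the start. It obeys the same two equations as the base policies, and subtracting the equations proves the theorem.

This note provides:

1. A proof of the DC theorem by one substitution. It uses no auxiliary iteration, convergence theorem or fixed-point theorem.
2. Uniqueness of the bounded fixed point and a convergence rate, from the same line of the proof, for any number of policies and any real weights.
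3. A short proof of the other theorem of Hunt et al., max-ent generalized policy improvement. This also yields the one standard fact that the DC proof uses, so the whole argument is self-contained.

## 2 Background

### 2.1 Multi-task RL

The tasks share measurable spaces $\mathcal S$ and $\mathcal A$ of states and actions, a transition kernel $p(s'|s,a)$ and a discount $\gamma\in[0,1)$. Only their rewards differ. We write $r(s,a)$ for the reward averaged over the next state. Base rewards $r_i,r_j$ and a weight $b\in[0,1]$ define the transfer reward
$$r_b=b\,r_i+(1-b)\,r_j .$$

All functions are measurable, and $\|\cdot\|$ is the supremum norm. For a function $f$ of the state, we write $(Pf)(s,a)=\mathbb E_{p(s'|s,a)}[f(s')]$. A policy is a density $\pi(a|s)$ with respect to a fixed measure $da$, such as counting or Lebesgue measure. We write $\mathbb E_\pi[g]$ for the function $s\mapsto\int_{\mathcal A}\pi(a|s)\,g(s,a)\,da$.

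### 2.2 Maximum Entropy RL

At temperature $\alpha>0$, the value $V^\pi(s)$ is the expected discounted sum of $r(s_t,a_t)+\alpha H[\pi(\cdot|s_t)]$ when $\pi$ is followed from $s$. The action-value $Q^\pi(s,a)$ fixes the first action and omits the first entropy term. Splitting off the first step gives
$$Q^\pi=r+\gamma PV^\pi, \tag{1}$$
$$V^\pi=\mathbb E_\pi[\,Q^\pi-\alpha\log\pi\,]. \tag{2}$$
A policy is optimal if it maximizes $V^\pi(s)$ at every state.

Hunt et al. assume the conditions for soft Q convergence. In Haarnoja et al. (2017, Section 2.1 and Theorem 3), rewards are bounded, a bounded $Q$ is required to satisfy $\int e^{Q/\alpha}da<\infty$, and the action-value of the optimal policy is assumed to exist. Accordingly, we assume throughout that

- the rewards are bounded;
- the volume $|\mathcal A|=\int_{\mathcal A}da$ is positive and finite;
- each task under discussion has an optimal policy.

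Optimal values and action-values are then bounded. They are bounded above because $H\le\log|\mathcal A|$, and below by comparison with the uniform policy.

An optimal policy has the Boltzmann form
$$\pi(a|s)=\exp\big((Q^\pi(s,a)-V^\pi(s))/\alpha\big). \tag{3}$$
This is Theorem 1 of Haarnoja et al. (2017), and the original DC proof also starts from it. We include a proof at the end of Appendix A.1.

### 2.3 Compositional Optimism (CO)

Let $Q^i,Q^j,Q_b^*$ be the optimal action-values for $r_i,r_j,r_b$. The approximation of Haarnoja et al. (2018), which Hunt et al. call compositional optimism, is
$$Q_b^{CO}=b\,Q^i+(1-b)\,Q^j .$$
By (3), its Boltzmann policy is proportional to $\pi_i^b\pi_j^{1-b}$, where $\pi_i,\pi_j$ are the optimal base policies. The DC theorem characterizes the bias $Q_b^{CO}-Q_b^*$.

## 3 Composing Policies by Cancelling Rewards

Both theorems in this section are due to Hunt et al. (2019), and we keep their numbering. Each of our proofs subtracts instances of (1) so that the reward disappears.

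### 3.1 Max-Ent Generalized Policy Improvement

Generalized policy improvement (Barreto et al., 2017) combines several policies, all evaluated on one task, into a policy that is no worse than any of them. In the max-ent version, we show that the worst-case gain is at least $\gamma$ times itself, and so cannot be negative.

**Theorem 3.1 (Max-Ent Generalized Policy Improvement).** *Suppose that on a common task the policies $\pi_1,\dots,\pi_n$ have bounded values $V^1,\dots,V^n$ and action-values $Q^1,\dots,Q^n$. Then the policy $\pi\propto\exp(\max_iQ^i/\alpha)$ satisfies, everywhere,*
$$Q^\pi\ge\max_iQ^i,\qquad V^\pi\ge\max_iV^i .$$

Proof: Appendix A.1.

### 3.2 Divergence Correction (DC)

Equation (1) and the logarithm of (3) are linear in $(r,Q,V,\log\pi)$. Combining the two base tasks and the transfer task with weights $b$, $1-b$ and $-1$ therefore gives two equations that contain no reward. One of them expresses $\pi_i^b\pi_j^{1-b}$ as a tilt of the optimal transfer policy. The integral in the DC recursion then becomes an expectation under that policy, and the fixed point can be read off.

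**Theorem 3.2 (DC Optimality).** *Suppose that $\pi_i,\pi_j$ are optimal for $r_i,r_j$, with action-values $Q^i,Q^j$, and let $b\in[0,1]$. For bounded $C:\mathcal S\times\mathcal A\to\mathbb R$, put*
$$(F_bC)(s,a)=-\alpha\gamma\,\mathbb E_{p(s'|s,a)}\left[\log\int_{\mathcal A}\pi_i(a'|s')^b\,\pi_j(a'|s')^{1-b}\,e^{-C(s',a')/\alpha}\,da'\right]. \tag{4}$$
*Then $F_b$ has exactly one bounded fixed point $C_b^\infty$, and for every $s$ and $a$,*
$$Q_b^*(s,a)=b\,Q^i(s,a)+(1-b)\,Q^j(s,a)-C_b^\infty(s,a). \tag{5}$$
*From any bounded start, including $C^{(0)}=0$, the iterates $C^{(k+1)}=F_bC^{(k)}$ satisfy*
$$\|C^{(k)}-C_b^\infty\|\le\gamma^k\,\|C^{(0)}-C_b^\infty\| .$$

Proof: Appendix A.2.

The proof uses only (1) and (3). It does not depend on the number of base tasks or on the signs of their weights (Appendix A.3). Appendix B compares it with the original proof and explains the role of boundedness.

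## 4 Discussion

We have shown that the DC theorem follows directly from the equations satisfied by an optimal policy. The contribution is this shorter route, which to our knowledge has not been written down. Its ingredients are known. The linear relation between reward, value and log-policy is the consistency condition of Nachum et al. (2017). It also underlies the work of Cao et al. (2021) on identifying rewards, and is closely related to potential-based shaping (Ng et al., 1999). Our final estimate, that an exponential mean lies between the extremes of its argument, is the elementary fact behind the contraction of the soft Bellman operator (Fox et al., 2016). The infimum argument in Appendix A.1 is the usual maximum principle for discounted problems. In one-step problems no correction is needed, and multiplying Boltzmann policies is a familiar exact method of composition (e.g. Hamidieh et al., 2026).

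The original DC induction was adapted from Haarnoja et al. (2018), and Cohen et al. (2019) use the same scheme for a related identity. The closest later work is that of Adamczyk et al. (2023), who extend DC to arbitrary functions of the base rewards. They express the correction as the optimal soft value of an auxiliary task with its own reward and prior policy. Their result is more general than Theorem 3.2. Reaching (5) through it requires proving that result, computing the auxiliary reward and prior, and converting the resulting Bellman equation into (4). The idea of using an optimal policy as the reference measure appears in their Theorem 1, and the right side of our identity (8) has the form of their backup with zero reward. There the reference policy solves an old task. Here it solves the transfer task, so no auxiliary task is left to solve.

## A Proofs

A reader who accepts the standard formula (3) needs only A.2 for the DC theorem.

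### A.1 Max-Ent Generalized Policy Improvement

Put $M=\max_iQ^i$ and $W=\alpha\log\int_{\mathcal A}e^{M/\alpha}da$, so that $M=W+\alpha\log\pi$. The functions $M$, $W$ and $\log\pi$ are bounded, and hence so are $V^\pi$ and $Q^\pi$. For any policy $\rho$ with bounded value, (2) can be rewritten as
$$V^\rho=W+\mathbb E_\rho[\,Q^\rho-M\,]-\alpha D_{\mathrm{KL}}(\rho\,\|\,\pi). \tag{6}$$

Let $m=\inf_{s,a}(Q^\pi-M)$, which is finite. Taking $\rho=\pi_i$ in (6) gives $V^i\le W$, and taking $\rho=\pi$ gives $V^\pi\ge W+m$. By (1),
$$Q^\pi-Q^i=\gamma P(V^\pi-V^i)\ge\gamma m\qquad\text{for every } i .$$
Thus $m\ge\gamma m$, so $m\ge0$. This gives $Q^\pi\ge M$ and $V^\pi\ge W\ge\max_iV^i$. ∎

**Proof of (3).** Take $n=1$ with $\pi_1$ optimal. Then (6), optimality and the inequality just proved give
$$W-\alpha D_{\mathrm{KL}}(\pi_1\|\pi)=V^1\ge V^\pi\ge W .$$
So at every state the divergence vanishes and $V^1=W$. Hence $\pi_1=\pi=e^{(Q^1-V^1)/\alpha}$, up to null sets of actions, which affect no integral. ∎

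### A.2 DC Proof

Let $\pi_b^*$ be optimal for $r_b$, and let $V^i,V^j,V_b^*$ be the three optimal values. Define the bounded functions
$$\Delta=b\,Q^i+(1-b)\,Q^j-Q_b^*,\qquad \delta=b\,V^i+(1-b)\,V^j-V_b^* .$$
Combine the three instances of (1) with weights $b$, $1-b$ and $-1$, and do the same with the logarithms of (3). The rewards cancel, leaving
$$\Delta=\gamma P\delta,\qquad \pi_i^b\,\pi_j^{1-b}=\pi_b^*\,e^{(\Delta-\delta)/\alpha}. \tag{7}$$

Substitute the second equation into (4). Since $\delta$ does not depend on the action, it leaves the integral and contributes $\gamma P\delta=\Delta$. Therefore
$$\Delta-F_bC=\gamma P\Big[\alpha\log\mathbb E_{\pi_b^*}\big[e^{(\Delta-C)/\alpha}\big]\Big]. \tag{8}$$
The expression in the outer brackets lies between $\inf(\Delta-C)$ and $\sup(\Delta-C)$, so
$$\|\Delta-F_bC\|\le\gamma\,\|\Delta-C\| . \tag{9}$$

Taking $C=\Delta$ shows that $\Delta$ is a fixed point. If $C$ is any bounded fixed point, then (9) and $\gamma<1$ force $C=\Delta$. Hence $C_b^\infty=\Delta$, which is (5). The rate is (9) applied $k$ times. ∎

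### A.3 $N$ policies

The next statement contains the multi-policy theorem of Hunt et al., in which the weights are nonnegative and sum to one.

**Theorem A.1 (Multi-policy DC Optimality).** *Suppose that $\pi_1,\dots,\pi_N$ are optimal for $r_1,\dots,r_N$, with action-values $Q^1,\dots,Q^N$. For $\mathbf w\in\mathbb R^N$, let $Q^*_{\mathbf w}$ be the optimal action-value for $\sum_iw_ir_i$. Then the map*
$$F_{\mathbf w}C=-\alpha\gamma\,P\Big[\log\int_{\mathcal A}\Big(\prod_i\pi_i^{w_i}\Big)e^{-C/\alpha}\,da\Big]$$
*has exactly one bounded fixed point $C_{\mathbf w}^\infty$, and*
$$Q^*_{\mathbf w}=\sum_iw_iQ^i-C_{\mathbf w}^\infty .$$
*Its iterates converge as in Theorem 3.2.*

*Proof.* Let $\pi^*_{\mathbf w}$ and $V^*_{\mathbf w}$ be the optimal transfer policy and its value. Put $\Delta=\sum_iw_iQ^i-Q^*_{\mathbf w}$ and $\delta=\sum_iw_iV^i-V^*_{\mathbf w}$. Equations (1) and (3) give
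$$\Delta=\gamma P\delta,\qquad \prod_i\pi_i^{w_i}=\pi^*_{\mathbf w}\,e^{(\Delta-\delta)/\alpha}.$$
These are the relations (7), and the rest of A.2 applies unchanged. ∎

## B Properties of the two DC proofs

| Ingredient | Hunt et al. (2019) | Appendix A.2 |
|---|---|---|
| Equations (1) and (3) | for the base tasks | for the base and transfer tasks |
| Auxiliary sequence of soft Q iterates | used | not used |
| Induction coupling two sequences | used | not used |
| Convergence of soft Q iteration to the optimum | cited | not used |
| Identification of the fixed point | by a limit | by substitution |
| Uniqueness and rate | not discussed | immediate from (9) |

**Table 1.** Ingredients of the two proofs of Theorem 3.2.

**The role of boundedness.** Some restriction on $C$ is needed before one can speak of *the* fixed point. Take $\mathcal S=\mathbb N$, a single action of volume one, zero rewards, transitions $s\mapsto s+1$ and $0<\gamma<1$. Then $(F_bC)(s)=\gamma\,C(s+1)$, which fixes every multiple of $\gamma^{-s}$. Theorem 3.2 shows that the two natural choices coincide: the bounded fixed point, and the limit from $C^{(0)}=0$ used by Hunt et al.

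**Other conventions for $Q_b^*$.** One may instead define $Q_b^*$ as a bounded fixed point of the soft Bellman operator
$$\mathcal TQ=r_b+\gamma P\Big[\alpha\log\int_{\mathcal A} e^{Q/\alpha}da\Big].$$
Setting $V_b^*=\alpha\log\int e^{Q_b^*/\alpha}da$ and $\pi_b^*=e^{(Q_b^*-V_b^*)/\alpha}$ then makes (1) and (3) true by definition, and A.2 applies as written.

**Other convergence conditions.** Identity (8) itself does not use boundedness. It holds whenever (1) and (3) hold and the quantities involved are finite. In that case its right side equals $\mathcal T(Q_b^{CO}-C)-Q_b^*$, so
$$\mathcal T(Q_b^{CO}-C)=Q_b^{CO}-F_bC .$$
This recovers the inductive step of Hunt et al. It follows that, under any other hypotheses that keep these quantities finite and make soft Q iteration converge from $Q_b^{CO}$ to $Q_b^*$, the DC iterates from zero still converge to $Q_b^{CO}-Q_b^*$.
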